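# Higher-Order Smoothness Accelerates Parallel-in-Time Training and Separates Online from Full-Batch Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel-in-time methods compute all iterates of a training run together. We determine how many rounds of parallel queries this takes for smooth convex losses with a Lipschitz $p$th derivative, $p\ge2$. For an arbitrary sequence of losses, $T$ gradient steps can be reproduced to high accuracy in $O(T^{1/(p+1)})$ rounds of gradient queries, in any dimension and without strict contraction. For one fixed loss, $O(T^{2/(3p+1)})$ rounds of derivative queries suffice. Both bounds are optimal, even for randomized algorithms that see all derivatives at polynomially many points per round. With Lipschitz Hessians, online descent therefore takes $\Theta(T^{1/3})$ rounds and full-batch descent takes $\Theta(T^{2/7})$. For proximal steps, we find the law that interpolates between the two exponents, up to a factor $\log\log T$.

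## 1 Introduction

Online and stochastic gradient descent take one step per example, and each step waits for the previous one. This limits the use of parallel hardware, both in training and in sequence models whose hidden state is updated by gradient steps [16, 21]. Replacing the run by a more parallel optimizer changes its predictions. A parallel-in-time method keeps the run: it guesses the whole trajectory, queries all losses at once, and improves the guess.

The standard methods are Picard iteration [2, 20] and Newton's method on the trajectory [7, 15]. Gonzalez et al. [11] study which recursions can be evaluated efficiently in this way, and find a threshold between contracting and chaotic dynamics. Gradient descent on convex losses lies on this threshold, since its steps are nonexpansive but need not contract. There, the published worst-case guarantees that we know of are linear in the number of steps $T$. Picard iteration advances a bounded number of constant-size steps per round. Newton's method is exact after $T$ iterations [10], while its guaranteed basin of quadratic convergence shrinks like $T^{-2}$ [11].

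In this paper, we determine the round complexity for every integer order of smoothness $p\ge2$. Our contributions are as follows.

- We prove a general theorem that converts the local accuracy of a gradient model into a global bound on the number of rounds.
- For arbitrary convex losses, we obtain $O(T^{1/(p+1)})$ rounds from gradient queries alone. For $p=2$, the computation between rounds has polylogarithmic depth.
- We obtain better bounds for large proximal steps. We then show that a whole full-batch trajectory has the same round exponent as minimizing the loss.
- We prove matching lower bounds. Changing losses are thus polynomially harder to follow than a fixed loss.

**Table 1.** Rounds needed for accuracy $1/\mathrm{poly}(T)$. The step size, smoothness constants and radius are held fixed.

| Method | Losses | Rounds | Oracle |
|---|---|---|---|
| Picard [2, 20] | changing | $O(T)$ | gradient |
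| Newton [10] | changing | $T$ | Hessian |
| **Theorems 2 and 5** | convex, changing | $\Theta(T^{1/(p+1)})$ | gradient |
| **Theorems 4 and 5** | convex, fixed | $\Theta(T^{2/(3p+1)})$ | order $p$ |

### 1.1 Additional Related Work

**High-Order Acceleration.** Our algorithm adapts the contracting proximal method of Doikov and Nesterov [8], which descends from accelerated cubic regularization [18]. It uses an extragradient correction as in Monteiro and Svaiter [17]. Chen and Wei [5] and Lan and Ouyang [14] accelerate a gradient term in the presence of a monotone operator. For us, the time difference plays the part of that operator. The exponent $1/(p+1)$ also occurs in high-order minimization in the $\ell_{p+1}$ norm [6], and $2/(3p+1)$ is the optimal exponent for Euclidean minimization [3, 4, 13].

**Lower Bounds.** We hide random directions behind flat regions, following Woodworth and Srebro [22]. Our fixed-loss instance is a smoothed chain of the kind used in [3]. Garg et al. [9] proved the corresponding parallel lower bound for minimization, up to a logarithm. Our changing-loss instance drags a vector along a slowly turning constraint, a mechanism known from repeated measurements [1] and alternating projections [12].

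**Notation.** Norms are Euclidean or operator norms, and $\Pi_B$ is the projection onto $B$. We fix an integer $p\ge2$ and set
$$\kappa=\frac2{3p+1}.$$
Constants $c,C>0$ and those in $O(\cdot)$ depend only on $p$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The class $\mathcal F_p(L,M)$ consists of the convex $L$-smooth functions on $\mathbb R^d$ whose $p$th derivative is $M$-Lipschitz.

## 2 Parallel Evaluation of Gradient Recursions

We absorb the step size into the losses $f_0,\dots,f_{T-1}\in\mathcal F_p(L,M)$. The *explicit* recursion is
$$x_{t+1}=x_t-\nabla f_t(x_t),\qquad L\le1. \tag{1}$$
It covers online descent, SGD with a given sequence of minibatches, and full-batch descent. The *implicit*, or proximal, recursion is
$$x_{t+1}=x_t-\nabla f_t(x_{t+1}), \tag{2}$$
where $L=\infty$ is allowed. The algorithm knows $x_0$, $L$, $M$ and a radius $R$ with $\max_t\|x_t\|\le R$. Our bounds depend on the scale-free horizon
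$$\tau=MR^{p-1}T.$$

**Definition 2.1 (Guess).** A sequence $(c_t)_{t=0}^T$ is an *$r$-guess* if $\|c_t-x_t\|\le r$ for all $t$.

The zero sequence is an $R$-guess. The task is to produce an $\epsilon R$-guess for a given $\epsilon\in(0,1)$.

In one *round*, the algorithm submits finitely many pairs $(t,x)$. The gradient oracle returns $\nabla f_t(x)$, and the order-$p$ oracle returns $f_t(x),\dots,\nabla^pf_t(x)$. Arithmetic is exact. Computation between rounds is counted only where we say so.

We use three standard facts. Both step maps are nonexpansive. Both satisfy
$$f_t(x_{t+1})-f_t(v)\le\tfrac12\|x_t-v\|^2-\tfrac12\|x_{t+1}-v\|^2\quad\text{for all }v. \tag{3}$$
Finally, a convex $1$-smooth function satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2. \tag{4}$$

### 2.1 Local Models of the Gradient

One round of queries near a point gives a surrogate for the gradient there. We measure its quality as follows.

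**Definition 2.2 (Local deviation order).** A scheme has *order* $q\ge1$ with constant $\lambda>0$ if, given $t$, $z$ and $\rho>0$, it uses one round to build a continuous map $G:\mathbb R^d\to\mathbb R^d$ with
$$\|G(z+\delta)-\nabla f_t(z+\delta)\|\le\lambda\rho^{q-1}\|\delta\|\qquad\text{whenever }\|\delta\|\le\rho .$$

## 3 Round Complexity from Local Deviation Orders

The following algorithm improves an $r$-guess $(c_t)$. Write $t'=t$ for recursion (1) and $t'=t+1$ for recursion (2). Let $B_t$ be the closed ball of radius $r$ about $c_{t'}$, and initialize $y_t=w_t=c_{t'}$ for $0\le t<T$. Iteration $k=1,\dots,K$ uses
$$\theta=\theta_k=\frac{2q+2}{k+2q+1},\qquad \rho=3\theta r,\qquad\gamma=\gamma_k=2\lambda\theta\rho^{q-1}.$$

1. **Model (one round).** For every $t$, build $G_t$ with radius $\rho$ at $z_t=(1-\theta)y_t+\theta w_t$. Put $H_t(v)=G_t((1-\theta)y_t+\theta v)$.

2. **Sweep (no queries).** Set $X_0=x_0$ and proceed through $t=0,\dots,T-1$. For recursion (1), let $X_t'=X_t$ if $\|X_t-c_t\|\le2r$, and otherwise *reset* $X_t'=c_t$. Then set
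$$v_t=\frac{X_t'+\gamma w_t}{1+\gamma},\qquad X_{t+1}=v_t-H_t(v_t).$$
For recursion (2), let $X_{t+1}=v_t$ be any solution of
$$v_t=\Pi_{B_t}\big(X_t-\gamma(v_t-w_t)-H_t(v_t)\big).$$
A solution exists by Brouwer's theorem.

3. **Correct (one round).** For every $t$, set $y_t\leftarrow(1-\theta)y_t+\theta v_t$. With this new $y_t$, set
$$w_t\leftarrow\Pi_{B_t}\big(v_t+\gamma^{-1}(G_t(y_t)-\nabla f_t(y_t))\big).$$

The output $\bar X$ is the average of the $K$ sweeps, with weights proportional to $\theta_k^{-q}$.

**Theorem 1 (Rounds from local order).** *Let the losses be convex and differentiable, and also $1$-smooth in the case of recursion (1). Given an $r$-guess and a scheme of order $q$ with constant $\lambda$, the algorithm uses $2K$ rounds and achieves*
$$\max_{0\le t\le T}\|\bar X_t-x_t\|^2\le 3^{q-1}(2q+2)^{q+1}\,\frac{\lambda T r^{q+1}}{K^{q+1}}.$$

The proof is in Appendix A. It sums one energy inequality over time steps and iterations. Convexity lets us evaluate each model only within distance $O(r/k)$ of its center, although the guess may be wrong by $r$.

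**Example 1.** The constant model $G\equiv\nabla f_t(z)$ has order $1$ with $\lambda=L$. It halves the error in $O(1+\sqrt{LT})$ rounds. We use this case as a subroutine.

**Example 2.** The Taylor polynomial of $\nabla f_t$ of degree $p-1$ has order $p$ with $\lambda=M$. It needs one order-$p$ query.

**Example 3.** As in Runge–Kutta methods, extra gradient evaluations can replace higher derivatives. Interpolating $\nabla f_t$ at $\binom{d+p-1}{p-1}$ nearby points also gives order $p$ with $\lambda=M$ (Lemma 6).

## 4 Improved Rates under Higher-Order Smoothness

### 4.1 Changing Losses

Restarting Theorem 1 gives our first bound.

**Theorem 2 (Online descent).** *For recursion (1) or (2), any $R$-guess can be turned into an $\epsilon R$-guess in*
$$O\big(\tau^{1/(p+1)}+\log\log(4/\epsilon)\big)$$
*rounds. Each round makes at most $T\binom{d+p-1}{p-1}$ gradient queries, or at most $T$ order-$p$ queries. For recursion (1) and $p=2$, the computation between rounds has depth $O(\log(2T)\log(2d))$ and work $O(T^2d^3)$.*

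The proof is in Appendix B. The bound holds for every sequence of losses, so it reproduces SGD for every random seed.

### 4.2 Large Proximal Steps

Proximal steps are stable at any step size, so $\tau$ may be much larger than $T$. Theorem 2 can then be improved. Define
$$K_{\rm imp}=\min\Big\{\tau^{1/(p+1)},\ \big(\tau\,T^{(p-1)/4}\big)^{\kappa}\Big\}.$$
The first term is the minimum exactly when $\tau\le T^{(p+1)/2}$. For $p=2$, we have $K_{\rm imp}=\min\{\tau^{1/3},\tau^{2/7}T^{1/14}\}$.

**Theorem 3 (Proximal descent).** *For recursion (2), an $\epsilon R$-guess can be computed in*
$$O\big(K_{\rm imp}\log\log(4T)+\log\log(4/\epsilon)\big)$$
*rounds of at most $T$ order-$p$ queries.*

The proof, in Appendix C, applies Example 1 to Moreau envelopes and warm-starts each proximal subproblem.

### 4.3 A Fixed Loss

When the loss does not change, a few large proximal steps approximate many gradient steps. We refine this approximation with the method of Theorem 3 and finish with Theorem 2.

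**Theorem 4 (Full-batch descent).** *For recursion (1) with $f_t=f$ for all $t$, an $\epsilon R$-guess can be computed in*
$$O\big(\tau^{\kappa}+\log(2+\tau)\log\log(4T/\epsilon)\big)$$
*rounds of at most $T$ order-$p$ queries.*

The proof is in Appendix D. If a minimizer lies within distance $R$ of $x_0$, gradient descent guarantees suboptimality $O(R^2/T)$. Optimal tensor methods need order $\tau^\kappa$ queries in the worst case to reach that level. Recovering every iterate thus has the same leading round cost as finding one comparably good point.

## 5 Matching Lower Bounds

**Theorem 5 (Lower bounds).** *Define $K_*$ as follows:*

- *(a) for recursion (1), $K_*=\min\{\tau^{1/(p+1)},\sqrt{LT}\}$;*
- *(b) for recursion (2) with $L=\infty$, $K_*=K_{\rm imp}$;*
- *(c) for recursion (1) with a fixed loss, $K_*=\min\{\tau^\kappa,\sqrt{LT}\}$.*

*Suppose $K_*\ge C$ and $d\ge CK_*^3\log(QK_*)$. Consider any randomized algorithm with at most $cK_*$ rounds of at most $Q$ queries each. There are $C^\infty$ losses in $\mathcal F_p(L,M)$, with $\max_t\|x_t\|\le R$, on which its estimate of $x_T$ has error more than $R/8$ with probability at least $1/2$. This holds even if queries may lie anywhere in $\mathbb R^d$ and return derivatives of all orders.*

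The proof is in Appendix E. The term $\sqrt{LT}$ cannot be removed, by Example 1.

The two exponents come from the scales at which the hard instances vary. Forcing $K$ rounds takes curvature about $K^2/T$ in both. With changing losses, the instance can be smoothed at scale $1/K$, which gives $\tau\asymp K^{p+1}$. With a fixed loss, the scale is $K^{-3/2}$, which gives $\tau\asymp K^{(3p+1)/2}$.

## 6 Discussion

We determined the parallel round complexity of convex gradient recursions under higher-order smoothness. The exponent depends on whether the loss changes over time.

Two questions remain. First, our depth bound covers only the algorithm of Theorem 2 for explicit steps and $p=2$. The other results count oracle rounds, and we do not give low-depth implementations of the work between them. Second, Theorem 5(a) chooses the order of the losses. It applies to methods that must reproduce SGD for every seed. For typical seeds under independent sampling, our results place the exponent between $2/(3p+1)$ and $1/(p+1)$.

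## Appendix A. Proof of Theorem 1

### A.1 One Time Step of One Iteration

Fix $k$ and $t$, and drop these indices where possible. Let $y,w$ be the values before the correction and $y^+,w^+$ the values after it. Set
$$x=x_{t'},\qquad \Delta=v-w,\qquad g=\nabla f(y^+)-\nabla f(x),\qquad \xi=G(y^+)-\nabla f(y^+),$$
$$D(u)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge0,\qquad E_t=\tfrac12\|X_t-x_t\|^2.$$
We prove that
$$E_{t+1}-E_t\le\frac\gamma2\big(\|w-x\|^2-\|w^+-x\|^2\big)+\Big(\frac1\theta-1\Big)D(y)-\Big(\frac1\theta-\frac12\Big)D(y^+). \tag{5}$$

*Model error.* The point $v$ lies within $2r$ of $c_{t'}$, and $w$ lies within $r$ of it. Hence $\|\Delta\|\le3r$. Since $y^+-z=\theta\Delta$, Definition 2.2 gives
$$\|\xi\|\le\gamma\|\Delta\|/2. \tag{6}$$

*Correction.* Put $w'=v+\xi/\gamma$, so that $\gamma\Delta+\xi=\gamma(w'-w)$. Expanding squares gives
$$2\langle v-x,w-w'\rangle=\|w-x\|^2-\|w'-x\|^2-\|v-w\|^2+\|v-w'\|^2 .$$
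Since $x\in B_t$, we have $\|w^+-x\|\le\|w'-x\|$. Therefore
$$-\langle v-x,\gamma\Delta+\xi\rangle\le\frac\gamma2\big(\|w-x\|^2-\|w^+-x\|^2\big)-\frac\gamma2\|\Delta\|^2+\frac{\|\xi\|^2}{2\gamma}. \tag{7}$$

*Convexity.* Let $\iota=1$ for recursion (1) and $\iota=0$ for recursion (2). By convexity and (4),
$$D(y)\ge D(y^+)+\langle g,y-y^+\rangle,\qquad 0\ge D(y^+)+\langle g,x-y^+\rangle+\tfrac\iota2\|g\|^2 .$$
Combine these with weights $1-\theta$ and $\theta$. Since $y^+=(1-\theta)y+\theta v$, we obtain
$$-\langle v-x,g\rangle\le\Big(\frac1\theta-1\Big)D(y)-\frac1\theta D(y^+)-\frac\iota2\|g\|^2. \tag{8}$$

*Explicit steps.* A reset cannot increase the error, because it occurs only if $\|X_t-x_t\|>r\ge\|c_t-x_t\|$. We have $X_t'-x_t=(v-x)+\gamma\Delta$ and $X_{t+1}-x_{t+1}=(v-x)-g-\xi$. Thus
$$E_{t+1}-E_t\le-\langle v-x,g+\xi+\gamma\Delta\rangle+\tfrac12\|g+\xi\|^2-\tfrac12\gamma^2\|\Delta\|^2 .$$
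Insert (7), (8) and $\frac12\|g+\xi\|^2\le\frac34\|g\|^2+\frac32\|\xi\|^2$. The remaining $\frac14\|g\|^2$ is at most $\frac12D(y^+)$ by (4). This proves (5) with the additional term
$$\Big(\frac32+\frac1{2\gamma}\Big)\|\xi\|^2-\frac{\gamma^2+\gamma}2\|\Delta\|^2, \tag{9}$$
which is nonpositive by (6).

*Implicit steps.* The projection that defines $v$ gives
$$\langle X_t-\gamma\Delta-G(y^+)-v,\ v-x\rangle\ge0.$$
Subtract $x_t-\nabla f(x)-x=0$ from the first argument. We get
$$E_{t+1}-E_t\le\langle (v-x)-(X_t-x_t),\,v-x\rangle\le-\langle v-x,g+\xi+\gamma\Delta\rangle .$$
Now (6), (7) and (8) imply (5).

### A.2 Summing the Inequalities

Put $b_k=1/\theta_k$ and $a_k=b_k^q$. Then $a_k\gamma_k=2\lambda(3r)^{q-1}$ for all $k$. Also $b_1=1$ and $b_{k-1}=b_k-\sigma$, where $\sigma=1/(2q+2)$. For $k\ge2$, Bernoulli's inequality gives
$$a_{k-1}\big(b_{k-1}-\tfrac12\big)\ge a_k\Big(1-\frac{q\sigma}{b_k}\Big)\big(b_k-\sigma-\tfrac12\big)\ge a_k(b_k-1).$$

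Multiply (5) by $a_k$, and sum over $k\le K$ and $t<s$. The terms containing $D$ have nonpositive sum, and the terms containing $w$ telescope. Write $X^k$ for the $k$th sweep. Since $E_0=0$,
$$\sum_{k=1}^Ka_k\|X^k_s-x_s\|^2\le2\lambda(3r)^{q-1}\,Tr^2\qquad\text{for every }s\le T.$$
Finally, $a_k\ge(k/(2q+2))^q$, so $\sum_ka_k\ge K^{q+1}/((q+1)(2q+2)^q)$. Jensen's inequality completes the proof. ∎

### A.3 Inexact Gradients

Appendix C runs Example 1 on recursion (1) with gradients that are wrong by at most $\zeta\le r\min\{1,\gamma_K\}$. The proof changes in two places.

First, (6) becomes $\|\xi\|\le\gamma\|\Delta\|/2+\zeta$. Then $\|\xi\|^2\le\gamma^2\|\Delta\|^2/3+4\zeta^2$, so (9) is at most $(6+2/\gamma)\zeta^2\le8r\zeta$.

Second, $w^+$ moves by at most $\zeta/\gamma$ inside $B_t$. This changes $\frac\gamma2\|w^+-x\|^2$ by at most $2r\zeta$.

So (5) holds with an additional $10r\zeta$, and the bound of Theorem 1 holds with an additional $20Tr\zeta$.

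## Appendix B. Proof of Theorem 2

### B.1 Local Deviation Order

**Lemma 6.** *On $\mathcal F_p(\infty,M)$, one round of $\binom{d+p-1}{p-1}$ gradient queries gives a scheme of order $p$ with constant $M$. Its models are polynomials of degree at most $p-1$.*

*Proof.* Let $P$ be the Taylor polynomial of $\nabla f$ at $z$ of degree $p-1$. Its remainder at $z+\delta$ has norm at most $M\|\delta\|^p/p!$.

For $0<h\le\rho$, let $G$ be the polynomial of degree at most $p-1$ that interpolates $\nabla f$ on the unisolvent lattice $\{z+h\alpha:\alpha\in\mathbb N^d,\ |\alpha|\le p-1\}$. Let $l_\alpha$ be the Lagrange polynomials of the unit lattice. Interpolation reproduces $P$, so
$$(G-P)(z+\delta)=\sum_{\alpha\ne0}(\nabla f-P)(z+h\alpha)\,l_\alpha(\delta/h).$$
Each $l_\alpha$ in the sum vanishes at $0$ and has degree at most $p-1$. For $\|\delta\|\le\rho$, the sum therefore has norm at most $A Mh\rho^{p-2}\|\delta\|$, where $A\ge1$ depends only on $d$ and $p$. Choose $h=\rho/(2A)$ and use $1/p!\le1/2$. ∎

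### B.2 Restarts

**Lemma 7.** *Let $b>0$ depend only on $p$. Suppose that for all $r>0$ and $K\ge1$, a procedure with $O(K)$ rounds turns an error bound $r$ into $(\Lambda r^{p+1}/K^b)^{1/2}$. Then an error bound $R$ can be reduced to $\epsilon R$ in $O((\Lambda R^{p-1})^{1/b}+\log\log(4/\epsilon))$ rounds.*

*Proof.* Put $\sigma=\Lambda r^{p-1}$. While $\sigma>1/4$, take $K=\lceil(4\sigma)^{1/b}\rceil$ and halve $r$. These costs form a geometric series.

Once $\sigma\le1/4$, take $K=1$. Each call multiplies $r$ by $\sqrt\sigma$ and replaces $\sigma$ by $\sigma^{(p+1)/2}$. Since $p\ge2$, it takes $O(\log\log(4/\epsilon))$ such calls to finish. ∎

### B.3 Invoking Theorem 1

Use Theorem 1 with Lemma 6 or Example 2. Lemma 7 with $\Lambda=O(MT)$ and $b=p+1$ then gives the round and query bounds.

For the depth bound, let $p=2$ and take $c_0=x_0$. Each map $X_t'\mapsto X_{t+1}$ is affine. After a reset at time $s$, the state is $c_s$ regardless of the past.

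For all $s$ in parallel, compute the continuation from $c_s$ without resets by a prefix scan of affine maps. Record the first later time at which this continuation would reset. Pointer jumping from $s=0$ finds the actual reset times, and hence the whole sweep. This takes depth $O(\log(2T)\log(2d))$ and work $O(T^2d^3)$. All other operations act separately on each $t$ and fit within these bounds. ∎

## Appendix C. Proof of Theorem 3

We use the following published result.

**Optimal tensor method [4, 13].** *Let $F$ be convex with $M$-Lipschitz $p$th derivative. Given $K\ge1$ and a point within distance $r$ of a minimizer, $O(K)$ order-$p$ queries suffice to find a point with suboptimality at most $CMr^{p+1}/K^{(3p+1)/2}$.*

Apply this to the $1$-strongly convex function $f_t+\frac12\|\cdot-z\|^2$, whose minimizer is $\mathrm{prox}_t(z)$. By Lemma 7, a point within distance $s$ of $\mathrm{prox}_t(z)$ can be improved to one within distance $\zeta<s$ in
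$$O\big((Ms^{p-1})^\kappa+\log\log(4s/\zeta)\big)\quad\text{rounds}. \tag{10}$$

**Lemma 8.** *For recursion (2), put $\tau_r=Mr^{p-1}T$. An $r$-guess can be turned into an $r/10$-guess in*
$$O\big((\tau_rT^{(p-1)/4})^\kappa+\sqrt T\log\log(4T)\big)\quad\text{rounds}.$$

*Proof.* The Moreau envelope of $f_t$ is convex and $1$-smooth, with gradient $z-\mathrm{prox}_t(z)$. So (2) is recursion (1) for the envelopes.

Run Example 1 on the envelopes with $\lambda=1$, $K=\lceil60\sqrt T\rceil$ and gradient accuracy $\zeta=r/(4000T)$. Here $\theta_k=4/(k+3)$, $\gamma_k=2\theta_k$ and $\zeta\le\theta_Kr$. By Appendix A.3, the squared error is at most $16Tr^2/K^2+20Tr\zeta\le r^2/100$.

It remains to evaluate the proximal maps, which we do for all $t$ in parallel. At time $t$, the successive arguments are $z^1=c_t,\ y^1,\ z^2,\ y^2,\dots$, where superscripts denote iterations. All of them lie within $2r$ of $c_t$. Consequently $\|z^k-y^{k-1}\|$ and $\|y^k-z^k\|$ are at most $3\theta_kr$.

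Since $\mathrm{prox}_t$ is nonexpansive, the previous answer lies within $4\theta_kr$ of the next proximal point. For the first call, $c_{t+1}$ lies within $2r$ of $\mathrm{prox}_t(c_t)$. Sum (10) over $k$ with $s=4\theta_kr$. As $(p-1)\kappa<1$, the total is
$$O\big((\tau_r/T)^\kappa K^{1-(p-1)\kappa}+K\log\log(4T)\big).$$
The exponent of $T$ in the first term is $\frac12-\frac{(p+1)\kappa}2=\frac{(p-1)\kappa}4$. ∎

If $\tau\le T^{(p+1)/2}$, Theorem 3 follows from Theorem 2. Otherwise, apply Lemma 8 repeatedly while $\tau_r>T^{(p+1)/2}$. In this range, its first term is at least $\sqrt T$ and decreases geometrically. The total is $O(K_{\rm imp}\log\log(4T))$ rounds. Theorem 2 then finishes in $O(\sqrt T+\log\log(4/\epsilon))$ rounds, and $\sqrt T\le K_{\rm imp}$. ∎

## Appendix D. Proof of Theorem 4

Write $g_t=\nabla f(x_t)$. Nonexpansiveness makes $\|g_t\|$ nonincreasing, and (4) gives
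$$f(x_t)-f(x_{t+1})\ge\tfrac12\|g_t\|^2+\tfrac12\|g_{t+1}\|^2. \tag{11}$$

### D.1 Coarse Trajectories

The next lemma is a discrete version of an estimate of Nochetto, Savaré and Verdi [19].

**Lemma 9.** *Let $h\ge1$ be an integer. Define $Y_0=x_0$ and $Y_{i+1}=Y_i-h\nabla f(Y_{i+1})$. Then $\|Y_i-x_{ih}\|\le\sqrt2\,h\|g_0\|$ for all $i$.*

*Proof.* Put $a=ih$ and $b=a+h$. For $a\le s<b$, (11) gives $f(x_b)-f(x_s)\le-(b-s)\|g_b\|^2$. Also $\langle g_s,x_s-x_b\rangle\le(b-s)\|g_a\|^2$. Convexity at $x_s$ therefore implies, for every $v$,
$$f(v)\ge f(x_b)+\langle g_s,v-x_b\rangle-\eta_i,\qquad \eta_i=h(\|g_a\|^2-\|g_b\|^2).$$
Average over $s$ to replace $g_s$ by $u=(x_a-x_b)/h$. Taking $v=Y_{i+1}$ and using convexity at $Y_{i+1}$, we get
$$\langle\nabla f(Y_{i+1})-u,\ Y_{i+1}-x_b\rangle\ge-\eta_i.$$
Since $Y_i-x_a=(Y_{i+1}-x_b)+h(\nabla f(Y_{i+1})-u)$, it follows that
$$\|Y_{i+1}-x_b\|^2\le\|Y_i-x_a\|^2+2h\eta_i .$$
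The last terms telescope to at most $2h^2\|g_0\|^2$. ∎

### D.2 One Dyadic Interval

**Lemma 10.** *Let $S$ be a power of two, suppose $\|g_0\|\le4R/S$, and put $\tau_S=MR^{p-1}S$. An $\epsilon R$-guess of $x_0,\dots,x_S$ can be computed in $O(\tau_S^\kappa+\log\log(4/\epsilon))$ rounds.*

*Proof.* Let $N_*$ be the least power of two that is at least $\max\{1,\tau_S^{\kappa/2}\}$. If $S\le N_*$, run the steps one by one. Otherwise, we construct a $16R/N$-guess for $N=1,2,4,\dots,N_*$. The constant sequence $x_0$ serves for $N=1$.

For $N\ge2$, put $h=S/N$. By Lemma 9, the $N$ proximal steps for $hf$ stay within $8R/N$ of $(x_{ih})_i$. The previous guess thus gives a $40R/N$-guess of this proximal trajectory. Lemma 8 improves it to a $4R/N$-guess.

Extend the result to all times by using the preceding grid point. Gradient descent moves at most $4R/N$ between grid points, so the total error is at most $(4+8+4)R/N$.

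Level $N$ costs
$$O\big(\tau_S^\kappa N^{-3(p-1)\kappa/4}+\sqrt N\log\log(4N)\big)$$
rounds, and these costs sum to $O(1+\tau_S^\kappa)$. Finally, apply Theorem 2 to the $16R/N_*$-guess. Its leading term is of order $(\tau_SN_*^{1-p})^{1/(p+1)}\le\tau_S^\kappa$. ∎

### D.3 Joining the Intervals

Sum (3) with $v=x_S$ and use (11). For $S\le T$, this gives
$$\tfrac12S(S-1)\|g_S\|^2\le\sum_{t=1}^S\big(f(x_t)-f(x_S)\big)\le2R^2 .$$
Together with $\|g_1\|\le\|g_0\|\le2R$, we obtain $\|g_S\|\le3R/S$ for $1\le S\le T$.

If $\tau\le1$, use Theorem 2. Otherwise, let $S_0$ be the largest power of two not exceeding $\max\{1,T/\tau\}$. Compute the first $S_0$ steps by Theorem 2, or by one query if $S_0=1$. Then treat the intervals $[S,2S]$ for $S=S_0,2S_0,\dots$ with $S<T$. Start each interval from the endpoint just computed, and solve every piece to accuracy $\epsilon R/T^2$.

There are at most $T$ pieces, so nonexpansiveness bounds the accumulated error by $\epsilon R/T$. The gradient at each computed starting point therefore has norm at most $4R/S$, and Lemma 10 applies. There are $O(\log(2+\tau))$ intervals, and $\sum_S\tau_S^\kappa=O(\tau^\kappa)$. ∎

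## Appendix E. Proof of Theorem 5

The rescaling $f\mapsto R^2f(\cdot/R)$ preserves $L$ and $\tau$, so we take $R=1$.

### E.1 Smooth Chains

Fix a $C^\infty$ function $\psi$ that vanishes on $(-\infty,1]$, with $0\le\psi''\le1$ and $\psi''=1$ on $[2,\infty)$. For $0<\rho\le1$, put $\psi_\rho(s)=\rho^2\psi(s/\rho)$. Then
$$\tfrac12(s-2\rho)_+^2\le\psi_\rho(s)\le\tfrac12s^2. \tag{12}$$

Let $(u_i)$ be orthonormal vectors. *Link $i$* is a term $\psi_\rho(\langle b_i,x\rangle)$, where $b_i=(\mu u_{i-1}-\mu'u_i)/2$ and $\mu,\mu'\in[0,1]$. In link $1$, we also allow $\mu\langle u_0,x\rangle$ to be replaced by a constant in $[0,1]$. A *chain* is a sum $h$ of links with distinct indices that vanishes somewhere in the unit ball.

We have $\sum_i\langle b_i,v\rangle^2\le\|v\|^2$ for all $v$. Hence $h$ is convex and $1$-smooth, and
$$0\le h(x)\le1+\tfrac12\|x\|^2,\qquad\|\nabla^jh\|\le C\rho^{2-j}\quad(2\le j\le p+1).$$

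To make distant queries useless, let $\chi$ be the convolution of $s\mapsto s_+$ with an even smooth probability density supported in $[-1,1]$. For $\beta>0$, define
$$W(x)=\|x\|^2-5,\qquad f=\beta\big(W+\chi(h-W)\big). \tag{13}$$
The map $(h,W)\mapsto W+\chi(h-W)$ is convex and nondecreasing in each argument, so $f$ is convex. Moreover, $f\ge\beta h$ everywhere, $f=\beta h$ for $\|x\|\le2$, and $f=\beta W$ for $\|x\|\ge4$.

On $\|x\|\le4$, the $j$th derivative of $h-W$ is $O(\rho^{-(j-2)_+})$ for $1\le j\le p+1$. Every partition $j=j_1+\dots+j_l$ of $j\ge2$ satisfies $\sum_i(j_i-2)_+\le j-2$. The chain rule therefore gives
$$f\in\mathcal F_p(C\beta,\ C\beta\rho^{1-p}). \tag{14}$$

### E.2 Each Round Reveals One Direction

**Lemma 11.** *Fix at most $N$ vectors $u_i$ with $i\le0$, and let $u_1,\dots,u_N$ be a uniformly random orthonormal continuation. Suppose each loss is zero or of the form (13), and that $x_0$ and all link coefficients are deterministic. Let $d\ge2N+C\rho^{-2}\log(2QN)$, and consider $K<N$ rounds of at most $Q$ queries. With probability at least $1/2$, the output $\hat x$ satisfies*
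$$\|\hat x\|>4\qquad\text{or}\qquad|\langle u_i,\hat x\rangle|<\rho\ \text{ for all }i>K.$$

*Proof.* Consider a simulated run in which round $k$ is answered after deleting all links with index above $k$. Treat the output as a query of round $K+1$. The queries of round $k$ then depend only on the random seed and $u_1,\dots,u_{k-1}$.

Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-2N$. For a query with $\|x\|\le4$, the spherical cap bound gives
$$\Pr(|\langle u_i,x\rangle|\ge\rho)\le2e^{-(d-2N)\rho^2/32}.$$
By a union bound, none of these events occurs with probability at least $1/2$.

In that case, every deleted link vanishes near every query of norm at most $4$. Near the other queries, (13) equals $\beta W$ with or without the deleted links. The simulated answers are thus the true answers, and the two runs coincide by induction. ∎

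### E.3 Changing Losses

Take integers $n\ge1$ and $2\le m\le\sqrt T/10$, and set
$$N=mn,\qquad\rho=\frac1{400\,mn^{3/2}},\qquad\beta=\frac{800\,m^2n^2}T .$$
By (14), the losses below belong to $\mathcal F_p(L,M)$ provided that
$$Cm^2n^2\le LT\qquad\text{and}\qquad Cm^{p+1}n^{(3p+1)/2}\le\tau. \tag{15}$$

For $0\le j\le m$, let block $j$ consist of the indices $(j-1)n+1,\dots,jn$, and put $U_j=n^{-1/2}\sum_{i\in\text{block }j}u_i$. Start at $x_0=U_0$.

Let $S=\lfloor T/m\rfloor$ and $\vartheta=\pi/(2S)$. For $t=(j-1)S+l$ with $1\le j\le m$ and $0\le l<S$, put $\phi=l\vartheta$ and
$$\nu_t=\cos\phi\,U_{j-1}+\sin\phi\,U_j,\qquad e_t=\sin\phi\,U_{j-1}-\cos\phi\,U_j .$$
With $\nu_{mS}=U_m$, we have $\nu_{t+1}=\cos\vartheta\,\nu_t-\sin\vartheta\,e_t$.

The chain $h_t$ has one link for each pair of consecutive indices in the union of blocks $j-1$ and $j$. Inside a block, $b_i=(u_{i-1}-u_i)/2$. At the junction, $b_i=(\sin\phi\,u_{i-1}-\cos\phi\,u_i)/2$. Define $f_t$ from $h_t$ by (13), and let $f_t=0$ for $t\ge mS$.

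Every $b_i$ is orthogonal to $\nu_t$, so $f_t(\nu_t)=f_t(0)=0$. In particular, (3) with $v=0$ keeps the trajectory in the unit ball.

We now show that the trajectory follows $\nu_t$. Summation by parts expresses $\sqrt n\,e_t$ as a combination of the $b_i$ with these coefficients:

- $2n$ on the junction link;
- $2k\sin\phi$ on the $k$th link of block $j-1$;
- $2(n-k)\cos\phi$ on the $k$th link of block $j$.

Thus $\sin\vartheta\,e_t=\sum_iA_ib_i$, with fewer than $2n$ terms and $0\le A_i\le2\vartheta\sqrt n$. By (12) and Young's inequality, $As\le\beta\psi_\rho(s)+2\rho A+A^2/(2\beta)$ for all $A\ge0$ and $s\in\mathbb R$. Hence, for all $x$,
$$\sin\vartheta\,\langle e_t,x\rangle\le\beta h_t(x)+8\rho\vartheta n^{3/2}+4\vartheta^2n^2/\beta. \tag{16}$$

Since $\|x_{t+1}\|\le1$ and $2(1-\cos\vartheta)\le\vartheta^2$,
$$\|x_{t+1}-\nu_{t+1}\|^2\le\|x_{t+1}-\nu_t\|^2+\vartheta^2+2\sin\vartheta\,\langle e_t,x_{t+1}\rangle .$$
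By (3), the first term on the right is at most $\|x_t-\nu_t\|^2-2\beta h_t(x_{t+1})$. Insert (16) and sum over $t<mS$. Using $mS\vartheta\le2m$ and $\vartheta\le4m/T$, we get
$$\|x_T-U_m\|^2\le\frac{8m^2}T+32m\rho n^{3/2}+\frac{64m^2n^2}{\beta T}\le\frac14 .$$
So $\langle x_T,U_m\rangle\ge1/2$ for both recursions.

Suppose $K\le(m-1)n$. On the event of Lemma 11, either $\|\hat x\|>4$ or $\langle\hat x,U_m\rangle\le\rho\sqrt n\le1/400$. In both cases the error exceeds $1/8$.

### E.4 A Fixed Loss

Take $N=n$, and set $\alpha=1/(2\sqrt n)$, $\rho=\alpha/(16n)$ and $\beta=100n^2/T$. With $s_0=\alpha$ and $s_i=\langle u_i,x\rangle$, define $f$ by (13) from
$$h(x)=\sum_{i=1}^n\psi_\rho\big((s_{i-1}-s_i)/2\big).$$
By (14), $f\in\mathcal F_p(L,M)$ provided that
$$Cn^2\le LT\qquad\text{and}\qquad Cn^{(3p+1)/2}\le\tau. \tag{17}$$

Start at $x_0=0$. The point $x^*=\alpha\sum_iu_i$ has norm $1/2$ and satisfies $f(x^*)=0$. For either recursion, (3) shows that the trajectory stays in the unit ball and that $f(x_t)$ is nonincreasing. Summing (3) gives $f(x_T)\le1/(8T)$, so $h(x_T)\le1/(800n^2)$.

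Suppose a point has $s_i\le\alpha/2$ for some $i$. Then its first $i$ link arguments sum to at least $\alpha/4$. By (12) and the Cauchy–Schwarz inequality,
$$h\ge\frac{(\alpha/4-2n\rho)^2}{2n}=\frac1{512n^2}.$$
It follows that $\langle u_i,x_T\rangle>\alpha/2$ for every $i$. If $K\le n/2$, the error on the event of Lemma 11 is at least $\sqrt{n/2}\,(\alpha/2-\rho)>1/8$.

### E.5 Choosing the Parameters

Let $c'>0$ be sufficiently small, depending only on $p$.

For (a), use E.3 with $n=1$ and $m=\lfloor c'K_*\rfloor$. The same choice proves (b) when $\tau\le T^{(p+1)/2}$.

For (b) with $\tau>T^{(p+1)/2}$, use E.3 with
$$m=\lfloor c'\sqrt T\rfloor,\qquad n=\big\lfloor(\tau T^{-(p+1)/2})^\kappa\big\rfloor .$$
If $m\ge2$, then $(m-1)n=\Omega(K_{\rm imp})$. If $m<2$, then $T$ is bounded by a constant, so $K_{\rm imp}=\Theta(\tau^\kappa)$. In that case use E.4 with $n=\lfloor c'\tau^\kappa\rfloor$.

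For (c), use E.4 with $n=\lfloor c'K_*\rfloor$.

In each case, (15) or (17) holds, $N\le K_*$ and $\rho^{-2}=O(K_*^3)$. The assumption on $d$ therefore allows us to apply Lemma 11. The algorithm fails with probability at least $1/2$ on the random instance, and hence on some fixed instance. ∎
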